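# Depth Is Worth Four Dimensions: The Number of Neurons Needed to Approximate a Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Norms are neural networks that satisfy the triangle inequality for every setting of their weights. They are known to be dense in the asymmetric semi-norms on $\mathbb R^n$. The density proof builds a maximum of linear functions, which takes order $\varepsilon^{-(n-1)/2}$ neurons to reach accuracy $\varepsilon$. We improve this exponent in every dimension $n\ge2$, with no smoothness or curvature assumption on the target: logarithmic depth and $\tilde O\big(\varepsilon^{-\frac{n-5}{2}-\frac{48}{n+23}}\big)$ neurons always suffice. Conversely, at logarithmic depth some norms need $\tilde\Omega\big(\varepsilon^{-\frac{n-5}{2}-\frac{7}{n+5}}\big)$ neurons. The optimal exponent at this depth is therefore $(n-5)/2+\Theta(1/n)$, while Wide Norms cannot improve on $(n-1)/2$. The upper bound extends to input convex networks with pairwise maxima, for all Lipschitz convex targets.

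## 1 Introduction

A learned distance is easier to rely on when the triangle inequality is built into the model. Pitis, Chan, Jamali and Ba [17] introduced two such models, Deep Norms and Wide Norms. Their main result is a universal approximation theorem for asymmetric semi-norms. They also prove a companion theorem for Input Convex Neural Networks (ICNNs) [1] with pairwise maxima.

Their proof replaces the target by a maximum of supporting linear functions. It gives no rate, but polytope approximation supplies one: $O(\varepsilon^{-(n-1)/2})$ linear pieces suffice on $\mathbb R^n$, and the Euclidean norm needs that many [9, 11]. Quantitative results for ICNNs, including the recent one of Park and Kim [15], follow the same route and spend a neuron on each piece.

There are two obstacles to doing better. First, the weights between layers are non-negative, so the network cannot form localized corrections by cancellation. Second, a general norm may have corners and flat faces at every scale, so local Taylor expansions are unavailable.

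Can a Deep Norm use polynomially fewer neurons than this, whatever the target?

We show that it can. Our contributions are: (1) a universal approximation theorem with a rate that beats the polytope exponent in every dimension, for all asymmetric semi-norms and all Lipschitz convex functions; (2) a lower bound that matches this exponent up to $O(1/n)$ at logarithmic depth; and (3) a polynomial separation between Deep Norms and Wide Norms. For large $n$, approximating a norm on $\mathbb R^n$ with a Deep Norm costs about as much as approximating a norm on $\mathbb R^{n-4}$ with linear pieces.

## 2 Approximating Norms

### 2.1 Preliminaries

Fix $n\ge2$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$, and $\varepsilon>0$ is small in terms of $n$. We write $B$ for the Euclidean unit ball and put

$$p=\frac{n-1}{2},\qquad \Lambda=\log\frac1\varepsilon,\qquad \beta_n^+=\frac{n-5}{2}+\frac{48}{n+23},\qquad \beta_n^-=\frac{n-5}{2}+\frac{7}{n+5}.$$

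Note that $\beta_n^+=p-\frac{2p}{p+12}<p$.

An **asymmetric semi-norm** is a non-negative, positively homogeneous, subadditive function. Equivalently, it is the support function $h_K(x)=\max_{y\in K}x\cdot y$ of a compact convex set $K\ni0$. Let $\mathcal N_n$ consist of those with $K\subset B$. We say that $g$ **$\varepsilon$-approximates** $f$ if $|g(x)-f(x)|\le\varepsilon|x|$ for all $x$.

A convex body is **round** if $B\subset K\subset nB$. By John's theorem [18], every convex body has a round affine image, and every origin-symmetric one has a linear image between $B$ and $\sqrt nB$.

For a convex body $K$ with $0$ in its interior, let $K^\circ$ be its polar. Define the **slack** and the **clearance** of a point $y$ by

$$s_y(u)=1-u\cdot y\quad(u\in K^\circ),\qquad \rho(y)=\min_{K^\circ}s_y.$$

Inequalities between slacks are understood pointwise on $K^\circ$. We have $y\in K$ exactly when $s_y\ge0$, and $\rho(y)$ is one minus the gauge of $y$. For interior $y$, put

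$$A(y)=(K-y)\cap(y-K)=\{z:|u\cdot z|\le s_y(u)\text{ for all }u\in K^\circ\},\qquad \omega(y)=\operatorname{vol}A(y).$$

The set $y+A(y)$ is the **Macbeath region** of $y$.

Fix $\lambda=1/(60n)$. A set of interior points is **separated** if the sets $y+\lambda A(y)$ are pairwise disjoint. If the sets belonging to $x$ and $y$ meet, then $|s_x-s_y|\le\lambda(s_x+s_y)$. Hence, if $X$ is a maximal separated subset of $Y$, every $y\in Y$ has an $x\in X$ with

$$|s_x-s_y|\le3\lambda\min(s_x,s_y).\tag{1}$$

### 2.2 Deep Norms as Circuits

A **Deep Norm** of depth $k$ [17] computes $z_k$ from $z_0=0$ and $z_i=g_i(W_i^+z_{i-1}+U_ix)$, where $W_i^+$ is entrywise non-negative. The hidden activations are ReLUs, leaky ReLUs or MaxReLUs. A MaxReLU maps a pair $(a,b)$ to $\max(a,b)$ and a non-negative combination of $\operatorname{relu}(a)$ and $\operatorname{relu}(b)$. The output is a single ReLU. The **neurons** are the coordinates of $z_1,\dots,z_k$.

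A **Wide Norm** with $N$ components is a convex combination of the maximum and the mean of $|W_1x|,\dots,|W_Nx|$, where each $W_i$ has at most $n$ rows.

It is convenient to forget the layers. A **circuit** is a sequence of gates, each the maximum of two pre-activations. A **pre-activation** is a linear function plus a non-negative combination of earlier gates. The output is the last gate, and the depth is the number of gates on a longest path.

**Proposition 1.** *If a circuit with $S$ gates and depth $L$ computes $g$, then a Deep Norm with at most $2SL+1$ neurons and depth $L+1$ computes $\operatorname{relu}(g)$. A Deep Norm with $N$ neurons and depth $k$ is computed by a circuit with at most $2N$ gates and depth at most $k$.*

Proofs not given in the main text are in Appendix A.

### 2.3 Sharing Gates Between Linear Pieces

The saving comes from the following lemma. After a one-time setup, it produces $m$ freely chosen linear pieces with a number of gates that does not depend on $m$.

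**Lemma 1 (Shared gates).** *Let $K$ be a convex body with $0$ in its interior, and put $W(x)=h_K(x)+h_K(-x)$. Let $m\ge2$ be a power of two, $0<\delta\le1$ and $\eta=\delta/(100\sqrt m)$. Let $\Pi_1,\dots,\Pi_m$ be parallelotopes with centers $c_i\in K$ such that*

$$s_{c_i}+s_{c_j}\ge\delta/2\qquad(i\ne j),\tag{2}$$

$$|s_y-s_{c_i}|\le(s_{c_i}+\eta)/10\qquad(y\in\Pi_i).\tag{3}$$

*Then there are $O(m\log m)$ gates, of depth $O(\log m)$, with the following property. For any points $v_i\in\Pi_i\cap K$ and any integer $J\ge1$, a further $O(J)$ gates, adding $O(1)$ to the depth, compute a function $g$ with*

$$\max_iv_i\cdot x-2^{-J}W(x)\le g(x)\le h_K(x)+2^{-J}W(x).$$

Intuitively, (2) says that in any direction at most one $\Pi_i$ is near the boundary. We can therefore rescale the $\Pi_i$ independently by $1\pm\delta/100$. Averages of $2m$ Hadamard sign patterns then produce any pattern at the smaller amplitude $\eta$. That is enough to select one corner of each $\Pi_i$, and $J$ such selections give $J$ binary digits of every $v_i$.

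### 2.4 Finding Pieces That Can Share

Condition (2) can fail for every pair, for instance when the points lie around the rim of a flat face. We will repair this by replacing $K$ with a smaller body. We need the following counts, which are essentially known [2, 6].

**Lemma 2 (Packing).** *Let $K$ be round, let $X$ be separated, and put $\gamma=p/(p+1)$. For all $r,w>0$:*

*(a) $\sum_{x\in X:\,\rho(x)\le r}\omega(x)\lesssim r$;*

*(b) $\#\{x\in X:\rho(x)\ge r,\ \omega(x)\le w\}\lesssim wr^{-n}$;*

*(c) $\#\{x\in X:\rho(x)\ge r\}\lesssim r^{-p}$;*

*(d) $\#\{x\in X:\omega(x)\ge w\}\lesssim(\operatorname{vol}K/w)^\gamma$.*

*Part (d) holds for every convex body $K$.*

Set

$$\kappa=\frac p5,\qquad q=\frac p2+6,\qquad \alpha=\begin{cases}\kappa/(\kappa+1),&p\ge5,\\ 3\gamma/5,&p<5,\end{cases}\qquad N_*=\varepsilon^{-p+p/q}=\varepsilon^{-\beta_n^+}.$$

Then $\alpha<\gamma$ and

$$\frac{1+\alpha}{1-\alpha/\gamma}\le q,\tag{4}$$

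because the left side equals $(2p+5)/4$ for $p\ge5$ and is at most $15/4$ for $p<5$.

Call a pair $v,v'$ a **$\delta$-conflict** if $\min(s_v+s_{v'})\le\delta$. Conflicts are rare when no convex set holds too many of the points.

**Lemma 3 (Few conflicts).** *Let $K$ be round and let $U$ be a finite set of interior points. Suppose that every convex body $Q$ satisfies*

$$\#\{v\in U:v+A(v)\subset Q\}\le|U|\,(\operatorname{vol}Q/\operatorname{vol}K)^\alpha.\tag{5}$$

*Then for $0<\delta\le1/2$ there is $U'\subset U$ with $|U'|\ge\frac34|U|$ that contains $O(\delta^\kappa|U|^2)$ $\delta$-conflicts.*

A subset of maximal density satisfies (5) inside the convex hull of its own Macbeath regions, and Lemma 2 shows that such a subset is large. This leads to the main step.

**Lemma 4 (One batch).** *There is a constant $C_0$ with the following property. Let $K$ be round, and let $R$ be a separated set whose points satisfy $\rho(v)=\varepsilon$ and $w/2<\omega(v)\le w$. If $|R|\ge C_0N_*$, then for some $m\asymp|R|/N_*$ there are a set $R'\subset R$ of $m^2$ points and a circuit with $O(m\Lambda)$ gates and depth $O(\Lambda)$ whose output satisfies*

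$$\max_{v\in R'}v\cdot x-\varepsilon|x|\le g(x)\le h_K(x)+\varepsilon|x|.$$

### 2.5 Universal Approximation with Rates

**Theorem 1 (Rate for Deep Norms).** *Every $f\in\mathcal N_n$ is $\varepsilon$-approximated by a Deep Norm with MaxReLU activations, depth $O(\Lambda)$ and $O(\varepsilon^{-\beta_n^+}\Lambda^4)$ neurons.*

*Proof.* For any compact convex $K\subset B$, we build a circuit with $O(N_*\Lambda^3)$ gates and depth $O(\Lambda)$ that $O(\varepsilon)$-approximates $h_K$. Proposition 1 and a rescaling of $\varepsilon$ then give the theorem, since the final ReLU cannot increase the distance to $f\ge0$.

Write $K+\varepsilon B=z+TK_0$ with $K_0$ round. Since $z+TB\subset2B$, we have $\|T\|\le2$. Also $h_{K+\varepsilon B}(x)=z\cdot x+h_{K_0}(T^\top x)$. So we may assume that $K$ is round.

Let $X$ be a maximal separated subset of $\{\rho=\varepsilon\}$. By Lemma 2(c), $|X|\lesssim\varepsilon^{-p}$. If $h_K(u)=1$, some point of clearance $\varepsilon$ has slack $\varepsilon$ at $u$. By (1), some $v\in X$ then has $s_v(u)\le2\varepsilon$. Thus

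$$\max_{v\in X}v\cdot x\ge(1-2\varepsilon)h_K(x).$$

Each $v\in X$ has $\varepsilon B\subset A(v)\subset nB$, so $X$ splits into $O(\Lambda)$ classes according to the dyadic size of $\omega(v)$. In each class, remove batches by Lemma 4 until fewer than $C_0N_*$ points remain. When $|R|$ points are left, a batch costs $O(\Lambda/m)=O(\Lambda N_*/|R|)$ gates per point removed. Summing a harmonic series gives $O(N_*\Lambda^2)$ gates per class.

Finally, use a balanced tree to take the maximum of all batch outputs and of the linear functions $v\cdot x$ for the remaining points. The result lies between $(1-2\varepsilon)h_K(x)-\varepsilon|x|$ and $h_K(x)+\varepsilon|x|$. ∎

As in [17], a Max ICNN (MICNN) is the same architecture with biases and an unconstrained output sign.

**Corollary 1 (Relative error and MICNNs).** *(a) For every norm $f$ on $\mathbb R^n$, a Deep Norm $g$ of the size and depth in Theorem 1 satisfies $|g-f|\le\varepsilon f$. (b) Every $1$-Lipschitz convex function on the unit ball of $\mathbb R^d$ is within $\varepsilon$, uniformly, of a MICNN of depth $O(\Lambda)$ with $O\big(\varepsilon^{-\frac d2+\frac{2d}{d+24}}\Lambda^4\big)$ neurons.*

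*Proof.* For (a), make a linear change of variables so that $|x|/\sqrt n\le f(x)\le|x|$, and absorb it into the matrices $U_i$.

For (b), subtract a constant so that the target $F$ vanishes at $0$. The coefficient vectors of its affine supports at interior points lie in the ball of radius $3$ in $\mathbb R^{d+1}$. Their closed convex hull $K$ satisfies $F(x)=h_K(x,1)$. Use the circuit from the proof of Theorem 1 with $n=d+1$, and set its last input to $1$. ∎

## 3 Lower Bounds

We exhibit many norms that can be told apart on a finite test set, and show that the values of a small network on this set have a short description.

### 3.1 A Family of Hard Norms

Split $x=(x',x'')$ into blocks of dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. For $\varepsilon\le\mu\le1$, let

$$f_0(x)=|x'|+|x''|+\mu|x|.$$

**Proposition 2.** *There are a set $X$ of unit vectors with $|X|\asymp\varepsilon^{-p}\sqrt\mu$ and, for each $T\subset X$, a norm $f_T$ with $(1-4\varepsilon)f_0\le f_T\le f_0$, such that $f_T=f_0$ on $T$ and $f_T=(1-4\varepsilon)f_0$ on $X\setminus T$. Every $x\in X$ has $|x'|,|x''|\ge1/2$.*

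Since $f_0\ge1$ on the unit sphere, knowing $f_T$ on $X$ to within less than $2\varepsilon$ determines $T$. Taking $\mu$ small reduces the number of test points, but it makes the targets almost additive across the two blocks. This restricts every gate that contributes to the output, and we gain more from the restriction than we lose in test points.

### 3.2 Compressing a Network

**Lemma 5 (Compression).** *Consider the circuits with at most $S\le\varepsilon^{-n}$ gates and depth at most $L\le S$ that $\varepsilon$-approximate some $f_T$. Their values on $X$ can be encoded to within $\varepsilon/2$:*

*(a) with $O(S^2\Lambda)$ bits;*

*(b) with $O(SL^2H^{-2p}\Lambda^2)$ bits, if $n\ge7$, $H=\varepsilon^{1/(p+3)}$ and $\mu=H^5$.*

**Theorem 2 (Lower bounds for Deep Norms and Wide Norms).** *Suppose that every norm in $\mathcal N_n$ is $\varepsilon$-approximated by a Deep Norm with at most $N$ neurons and depth at most $k$. Then*

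$$Nk^2\gtrsim\varepsilon^{-\beta_n^-}\Lambda^{-2}\qquad\text{and}\qquad N\gtrsim\varepsilon^{-(n-1)/4}\Lambda^{-1/2}.$$

*If instead every norm in $\mathcal N_n$ is $\varepsilon$-approximated by a Wide Norm with at most $N$ components, then $N\gtrsim\varepsilon^{-(n-1)/2}\Lambda^{-1}$.*

*Proof.* We have $f_T/3\in\mathcal N_n$. After renaming $\varepsilon$, we may assume that every $f_T$ is $\varepsilon$-approximated, and also that $k\le N\le\varepsilon^{-n}/2$. Any encoding to within $\varepsilon/2$ determines $T$, so it must use $\gtrsim|X|$ bits.

Proposition 1 and Lemma 5(a), with $\mu=1$, give the second bound. For $n\le6$ this implies the first, because then $\beta_n^-<(n-1)/4$. For $n\ge7$, Lemma 5(b) and the identity $H^{2p}=\varepsilon^2H^{-6}$ give

$$Nk^2\Lambda^2\gtrsim\varepsilon^{-p}H^{5/2}H^{2p}=\varepsilon^{-p+2}H^{-7/2}=\varepsilon^{-\beta_n^-}.$$

For Wide Norms, take $\mu=1$. The output is at least $|W_ix|/N$, so $\|W_i\|\le4N$. Rounding the $O(N)$ parameters encodes the output with $O(N\Lambda)$ bits. ∎

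Let $\beta_n$ be the infimum of those $\beta$ for which Deep Norms with $O(\varepsilon^{-\beta})$ neurons and depth $O(\Lambda)$ can $\varepsilon$-approximate all of $\mathcal N_n$. The two theorems combine as follows.

**Corollary 2.** *We have $\max\{(n-1)/4,\ \beta_n^-\}\le\beta_n\le\beta_n^+$. In particular, $\beta_n=(n-5)/2+\Theta(1/n)$. The same bounds hold if depth $\varepsilon^{-o(1)}$ is allowed.*

| $n$ | Linear pieces, Wide Norms | Deep Norms, upper bound | Deep Norms, lower bound |
|---|---|---|---|
| 3 | 1 | 0.85 | 0.50 |
| 8 | 3.5 | 3.05 | 2.03 |
| 64 | 31.5 | 30.06 | 29.60 |
| 512 | 255.5 | 253.59 | 253.51 |

**Table 1:** Exponent of $1/\varepsilon$ in the worst-case size needed to approximate a norm on $\mathbb R^n$.

## 4 Discussion and Other Related Work

Universality of ICNNs was first shown by Chen, Shi and Zhang [10]. Wang and Isola [21] proved universality for quasi-metrics when a learned encoder is available. Rates for convex targets usually come from max-affine approximation [5, 15]. To our knowledge, Theorem 1 is the first bound for these architectures that lowers the max-affine exponent over all Lipschitz convex targets.

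Our circuits are equivalent to building polytopes by Minkowski sums and pairwise convex hulls. Valerdi [19] and Bakaev et al. [3, 4] study depth in this model and its ReLU variant, with no limit on size. Hertrich and Loho [12] bound the size from below by extension complexity.

The closest earlier saving is due to Kwan, Sauermann and Zhao [13]. They show that random polytopes in a ball have extension complexity about the square root of their number of vertices. They too serve many well-separated patches with shared resources. Their construction gives a linear program, which need not be a network, and it uses the geometry of the sphere.

Several other ingredients have known origins. Sharing a precomputed table among many outputs goes back to Lupanov [14]. Lemma 2(b) is a form of Theorem 4.2 of Arya, Arya, da Fonseca and Mount [2], and Lemma 2(d) corresponds to the bound on the wet part in [6]; we include short proofs. Passing to a convex set of maximal density is a device used by Wang and Zahl [20] for the Kakeya problem. Proposition 2 adapts Bronshtein's packing construction [8]. Lemma 5(b) refines Maurey's sampling method [16], which Barron and Klusowski [7] applied to deep networks. The new steps are the selection of corners by non-negative averages, its use on arbitrary convex bodies, and the compression bound for nearly additive norms.

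The results have limits. They do not determine $\beta_n$ exactly for any fixed $n$, and the first bound of Theorem 2 weakens when the depth is polynomial in $1/\varepsilon$. The constants depend on $n$. The saving is in neurons: our networks may still have about $\varepsilon^{-(n-1)/2}$ non-zero weights. We also make no claim that training finds these networks.

## 5 Conclusion

We strengthened the density theorem for Deep Norms to a rate that holds for every asymmetric semi-norm and beats polytope approximation in every dimension. At logarithmic depth, the best possible saving in the exponent tends to exactly $2$ as the dimension grows. Wide Norms achieve no such saving. It remains open to find the coefficient of $1/n$ in $\beta_n$, which lies asymptotically between $7$ and $48$, and to decide whether much deeper networks do better.

## Appendix A: Proofs

### Proposition 1 (Deep Norms and circuits)

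Give hidden layer $i$ one MaxReLU pair for each gate of depth at most $i$. The inputs of such a gate have depth at most $i-1$, so they are available as first outputs of pairs in layer $i-1$. After $L$ layers, apply the output ReLU.

Conversely, each neuron of a Deep Norm is a non-negative combination of its pre-activation and at most two maxima of pairs of pre-activations, where $0$ counts as a pre-activation. Make each such maximum a gate. ∎

### Lemma 1 (Shared gates)

Write the corners of $\Pi_i$ as $y_{i,e}$, $e\in\{\pm1\}^n$. Put $a=\delta/100$, so that $\eta=a/\sqrt m\le a$.

**The shared gates.** Identify indices $i,j$ with bit strings of length $r=\log_2m$, and let $M_{ij}=(-1)^{\langle i,j\rangle}$ be the Hadamard matrix. We compute all the functions

$$D_{e,j,\pm}(x)=\max_i\,(1\pm aM_{ij})\,x\cdot y_{i,e}.$$

For fixed $e$, use the butterfly recursion. Stage $t$ holds one function for each sign, each value of the first $t$ bits of $j$, and each value of the last $r-t$ bits of $i$. This function is the maximum over the first $t$ bits of $i$, with $\langle i,j\rangle$ evaluated on those bits only. Each of the $2m$ functions at stage $t+1$ is the maximum of two from stage $t$. The total is $2^{n+1}mr$ gates, of depth $r$.

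**Arbitrary patterns.** For $b\in\{0,1\}^m$, let $\xi=-m^{-1/2}M^{-1}b$. Since $M/\sqrt m$ is orthogonal, $\|\xi\|_2\le m^{-1/2}$, and so $\|\xi\|_1\le1$. Choose weights $\pi_{j,\pm}\ge0$ of total $1$ with $\pi_{j,+}-\pi_{j,-}=\xi_j$. Then

$$\sum_{j,\pm}\pi_{j,\pm}(1\pm aM_{ij})=1-\eta b_i\qquad\text{for all }i.$$

Put $G_{e,b}=\sum_{j,\pm}\pi_{j,\pm}D_{e,j,\pm}$. This is a pre-activation, so it costs no gates. It satisfies $G_{e,b}(x)\ge(1-\eta b_i)\,x\cdot y_{i,e}$ for every $i$.

**Selecting corners.** Given corner labels $e_1,\dots,e_m$, let $b^e_i=\mathbf 1[e\ne e_i]$ and $F=\max_eG_{e,b^e}$. This takes $O(1)$ gates, and

$$F(x)\ge x\cdot y_{i,e_i}\qquad\text{for every }i.\tag{6}$$

Fix $u$ with $h_K(u)=1$. We claim that one of the following holds for all choices of labels at once:

- $F(u)\le1$; or
- $F(u)=u\cdot y_{i_0,e_{i_0}}$, for an index $i_0$ that depends only on $u$.

Let $\sigma_i=s_{c_i}(u)$, and let $i_0$ minimize $\sigma_i$. By (3),

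$$1-1.1\sigma_i-0.1\eta\le u\cdot y_{i,e}\le1-0.9\sigma_i+0.1\eta.$$

By (2), $\sigma_i\ge\delta/4$ for $i\ne i_0$, so $(1\pm a)\,u\cdot y_{i,e}\le1-\delta/5$ for these $i$.

If $\sigma_{i_0}\ge\delta/10$, the terms with $i=i_0$ are also at most $1$, and $F(u)\le1$.

Otherwise $(1\pm a)\,u\cdot y_{i_0,e}\ge1-0.13\delta$. The index $i_0$ then attains the maximum in every $D_{e,j,\pm}(u)$, and therefore

$$G_{e,b}(u)=(1-\eta b_{i_0})\,u\cdot y_{i_0,e}.$$

If $\sigma_{i_0}\ge\eta$, then $0<u\cdot y_{i_0,e}\le1$, and again $F(u)\le1$. If $\sigma_{i_0}<\eta$, the numbers $u\cdot y_{i_0,e}$ exceed $0.8$ and differ from one another by at most $0.4\eta$. The factor $1-\eta$ lowers each unselected corner by more than this, so $F(u)=u\cdot y_{i_0,e_{i_0}}$. This proves the claim.

**Binary digits.** Expanding each coordinate of $\Pi_i$ in binary gives

$$v_i=\sum_{l=1}^J2^{-l}y_{i,e(i,l)}+2^{-J}v_i',\qquad v_i'\in\Pi_i.$$

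Replace $v_i'$ by any corner $y_{i,e(i,J+1)}$. This gives a point $\hat v_i=\sum_{l\le J+1}\theta_ly_{i,e(i,l)}$, where the weights $\theta_l$ sum to $1$ and do not depend on $i$. For $h_K(u)=1$, condition (3) bounds the oscillation of $u\cdot y$ over $\Pi_i$ by $(s_{c_i}(u)+\eta)/5\le W(u)$. Hence $|u\cdot(v_i-\hat v_i)|\le2^{-J}W(u)$.

Let $F_l$ select the corners $e(1,l),\dots,e(m,l)$, and put $g=\sum_l\theta_lF_l$. By (6) and the claim,

$$\max_iu\cdot\hat v_i\le g(u)\le\max\{1,\ \max_iu\cdot\hat v_i\}.$$

Since $v_i\in K$, the lemma follows by homogeneity. ∎

### Lemma 2 (Packing)

For $y\in x+\lambda A(x)$ we have $(1-\lambda)s_x\le s_y\le(1+\lambda)s_x$. Hence $\rho(y)\asymp\rho(x)$ and $\omega(y)\asymp\omega(x)$.

(a) The disjoint sets $x+\lambda A(x)$ lie in $\{0\le\rho\le2r\}$, which has volume $O(r)$.

(b) For interior $y$, let $Q_y=(K-y)^\circ$ and

$$\Psi(y)=\operatorname{vol}Q_y=\frac1n\int_{S^{n-1}}(h_K(\theta)-\theta\cdot y)^{-n}\,d\theta.$$

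We need three estimates.

First, $Q_y\subset A(y)^\circ\subset Q_y-Q_y$. The Rogers–Shephard inequality $\operatorname{vol}(Q-Q)\le4^n\operatorname{vol}Q$ [18] gives $\operatorname{vol}A(y)^\circ\asymp\Psi(y)$. John's theorem gives $\operatorname{vol}A(y)\operatorname{vol}A(y)^\circ\asymp1$. Thus $\Psi\asymp1/\omega$.

Second, $y+\rho(y)B\subset K$, so differentiating under the integral gives $|\nabla\Psi|\le n\Psi/\rho$.

Third,

$$\nabla^2\Psi(y)=(n+1)(n+2)\int_{Q_y}uu^\top du,\qquad\text{so}\qquad\det\nabla^2\Psi\gtrsim\Psi^{n+2}.$$

To see the inequality, apply a volume-preserving linear map that makes the matrix scalar. Then use that a centered ball minimizes $\int_Q|u|^2du$ among sets of given volume.

Suppose that $\nu$ points of $X$ have $\rho\ge r$ and $w/2<\omega\le w$. Let $G$ be the union of their sets $x+\lambda A(x)$, so $\operatorname{vol}G\asymp\nu w$. The map $\nabla\Psi$ is injective and sends $G$ into a ball of radius $O(1/(wr))$. A change of variables gives

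$$\nu w\cdot w^{-n-2}\lesssim(wr)^{-n},$$

that is, $\nu\lesssim wr^{-n}$. Summing over $w,w/2,\dots$ proves (b).

(c) Consider the points with $r\le\rho<2r$. By (a), $O(r^{-p})$ of them have $\omega>r^{p+1}$. By (b), the rest number $O(r^{p+1-n})=O(r^{-p})$. Sum over $r,2r,\dots$.

(d) For round $K$, take $r=w^{1/(p+1)}$. Parts (a) and (c) bound the count by $O(r/w+r^{-p})=O(w^{-\gamma})$. The statement is affinely invariant, so it holds for all convex bodies. ∎

### Lemma 3 (Few conflicts)

Let $X$ be a maximal separated subset of $\{\delta\le\rho\le2\delta\}$. By Lemma 2,

$$\sum_{x\in X}\omega(x)\lesssim\delta,\qquad|X|\lesssim\delta^{-p}.$$

For $x\in X$, put $U_x=\{v\in U:s_v\le8s_x\}$.

Every $\delta$-conflict $v,v'$ lies in a single $U_x$. Indeed, $y=(1-\delta)(v+v')/2$ has slack $\delta+(1-\delta)(s_v+s_{v'})/2$. Its clearance is therefore in $[\delta,2\delta]$, and $s_v,s_{v'}\le4s_y$. By (1), $s_y\le2s_x$ for some $x\in X$.

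If $v\in U_x$ and $z\in v+A(v)$, then $0\le s_z\le16s_x$, so $z\in x+15A(x)$. Hypothesis (5) now gives

$$|U_x|\lesssim\omega(x)^\alpha|U|.$$

Suppose that $p<5$, so that $\alpha<1/2$. Take $U'=U$. By Hölder's inequality,

$$\sum_x\omega(x)^{2\alpha}\le\Big(\sum_x\omega(x)\Big)^{2\alpha}|X|^{1-2\alpha}\lesssim\delta^{2\alpha(p+1)-p}=\delta^\kappa.$$

Suppose that $p\ge5$, so that $\alpha\ge1/2$. Let $\tau=(C\delta)^{\kappa+1}$, and obtain $U'$ by deleting every $U_x$ with $\omega(x)>\tau$. The deleted fraction is $O(\tau^{\alpha-1}\delta)=O(1/C)$, which is at most $1/4$ for a suitable constant $C$. The remaining $x$ satisfy

$$\sum_x\omega(x)^{2\alpha}\le\tau^{2\alpha-1}\sum_x\omega(x)\lesssim\delta^\kappa.$$

In both cases, summing $|U_x|^2$ over the remaining $x$ bounds the number of conflicts in $U'$. ∎

### Lemma 4 (One batch)

**A subset of maximal density.** For non-empty $U\subset R$, let

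$$K_U=\operatorname{conv}\bigcup_{v\in U}(v+A(v))\subset K.$$

Each $v\in U$ has the same Macbeath region in $K_U$ as in $K$. So $U$ is separated in $K_U$, and Lemma 2(d) gives $\operatorname{vol}K_U\gtrsim w|U|^{1/\gamma}$.

Choose $U$ to maximize $|U|/(\operatorname{vol}K_U)^\alpha$. Comparison with subsets of $U$ shows that (5) holds in the body $K_U$. Comparison with $R$, together with the bound $w\gtrsim|R|\varepsilon^n$ from Lemma 2(b), gives

$$|U|\gtrsim|R|(\operatorname{vol}K_U)^\alpha\gtrsim|R|^{1+\alpha}\varepsilon^{n\alpha}|U|^{\alpha/\gamma}.$$

Write $|R|=\varepsilon^{-p}/t$, where $t\gtrsim1$ by Lemma 2(c). Since $n=2p+1$,

$$|R|^{1+\alpha}\varepsilon^{n\alpha}=t^{-1-\alpha}\varepsilon^{-p(1-\alpha/\gamma)}.$$

By (4),

$$|U|\gtrsim\varepsilon^{-p}t^{-q}=(|R|/N_*)^q.\tag{7}$$

**Parameters.** Let $m$ be the largest power of two not exceeding $c_2|R|/N_*$, and put

$$\delta=c_1m^{-1/\kappa},\qquad\eta=\delta/(100\sqrt m).$$

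We choose $c_1\le1/2$ small, then $c_2$ small, and then $C_0$ large enough that $m\ge2$. Observe that $m\eta^{-p}$ is a constant multiple of $m^{1+5+p/2}=m^q$. By (7), the choice of $c_2$ makes both $m\eta^{-p}$ and $m^2$ as small a fraction of $|U|$ as we wish.

Change affine coordinates so that $K_U$ is round. From now on, slacks refer to $K_U$. Let $U'$ be given by Lemma 3.

**Clusters.** The points $y_v=(1-\eta)v$, $v\in U'$, have slack $\eta+(1-\eta)s_v\ge\eta$. By Lemma 2(c), a maximal separated subset of them has $O(\eta^{-p})$ elements $y_c$. By (1), we can assign each $v\in U'$ to a center $c$ with $v\in c+6\lambda A(y_c)$.

John's theorem gives a centered parallelotope $P_c$ with $A(y_c)\subset P_c\subset nA(y_c)$. The parallelotope $c+6\lambda P_c$ contains the cluster of $c$. It satisfies (3), because $6\lambda n=1/10$.

Split each cluster into blocks of exactly $m$ points, discarding fewer than $m$ points per cluster. This discards $O(m\eta^{-p})\le|U|/4$ points. The number $\nu$ of blocks therefore satisfies $\nu\ge|U|/(2m)\ge2m$.

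**Independent blocks.** Join two distinct blocks if their centers, which may coincide, violate (2). By (3), each of the $m^2$ pairs between joined blocks has

$$\min(s_v+s_{v'})\le0.55\delta+0.2\eta\le\delta,$$

and so is a $\delta$-conflict. The number of edges is thus

$$O(\delta^\kappa|U|^2/m^2)=O(c_1^\kappa\nu^2/m).$$

For small $c_1$, the average degree is at most $\nu/(2m)$. By Turán's theorem, there is an independent set of at least $\nu/(1+\nu/(2m))\ge m$ blocks. Let $R'$ be the union of $m$ of them.

Number the points of each block from $1$ to $m$. Set up the shared gates of Lemma 1 for $K_U$ once. For each $l\le m$, apply that lemma to the $l$-th points of the blocks, with $J=\lceil\log_2(2n/\varepsilon)\rceil$. Then take the maximum of the $m$ outputs. This uses $O(m\log m+mJ)=O(m\Lambda)$ gates and depth $O(\Lambda)$.

Return to the original coordinates by a linear substitution in the input and the addition of a linear function to the output. The inequalities of Lemma 1 are preserved. In these coordinates, $h_{K_U}\le h_K$ and $W(x)\le2n|x|$, which completes the proof. ∎

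### Proposition 2 (Hard norms)

Let $X$ consist of the points $x=(\xi\cos\tau,\zeta\sin\tau)$, where:

- $\xi$ and $\zeta$ run over maximal sets of unit vectors at mutual distances at least $7\sqrt\varepsilon$, with $\xi$ confined to a fixed cap of angular radius $\pi/4$;
- $\tau$ runs over a maximal subset of $[\pi/6,\pi/3]$ with gaps at least $6\sqrt{\varepsilon/\mu}$.

Then $|X|\asymp\varepsilon^{-(n-2)/2}\sqrt{\mu/\varepsilon}=\varepsilon^{-p}\sqrt\mu$.

The gradient of $f_0$ at $x$ is $y_x=(\xi,\zeta)+\mu x$. It satisfies $x\cdot y_x=f_0(x)$, and $|z\cdot y_x|\le f_0(z)$ for all $z$. For another point $z=(\tilde\xi\cos\tilde\tau,\tilde\zeta\sin\tilde\tau)$ of $X$,

$$f_0(z)\mp z\cdot y_x=\cos\tilde\tau\,(1\mp\xi\cdot\tilde\xi)+\sin\tilde\tau\,(1\mp\zeta\cdot\tilde\zeta)+\mu(1\mp x\cdot z).$$

With the upper signs, the spacing makes this at least $12\varepsilon$. With the lower signs it is at least $1/2$, because $\xi\cdot\tilde\xi\ge0$. Since $f_0(z)\le3$, we obtain $|z\cdot y_x|\le(1-4\varepsilon)f_0(z)$. The norms

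$$f_T(z)=\max\Big\{(1-4\varepsilon)f_0(z),\ \max_{x\in T}|z\cdot y_x|\Big\}$$

therefore have the required properties. ∎

### Lemma 5 (Compression)

**Normalization.** Every gate is convex and positively homogeneous. Absorb the linear gates into later pre-activations. From each other gate, subtract a linear minorant, and rescale so that its mean on the unit sphere is $1$.

The resulting gates $\varphi_v$ are non-negative and $O(1)$-Lipschitz. Indeed, any subgradient $y$ satisfies $\operatorname{relu}(y\cdot x)\le\varphi_v(x)$, and taking means gives $|y|\lesssim1$.

Each pre-activation now has the form $a=\ell+\sum_v\pi_v\varphi_v$ with $\pi_v\ge0$, and it lies below its gate. Taking means gives $\sum_v\pi_v\le1$. The linear part $\ell$ also lies below the gate, so it has bounded coefficients. The original output is $\ell_0+c_0\varphi_{\rm out}$, with $\ell_0$ bounded and $c_0\asymp1$. Encoding $\ell_0$ and $c_0$ takes $O(\Lambda)$ bits.

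**(a)** Round all coefficients down to multiples of $c\varepsilon/S^2$, for a small constant $c$. Each gate adds $O(c\varepsilon/S)$ to the largest error among its inputs. So $O(S^2\Lambda)$ bits suffice.

**(b)** Put $m=H^{-2p}=H^6/\varepsilon^2$. Since $p\ge3$, we have $\varepsilon\le H^6=H\mu$.

*A low-dimensional predictor.* Let $\varphi$ be convex, positively homogeneous and $O(1)$-Lipschitz. For $x=(\xi\cos\tau,\zeta\sin\tau)\in X$, write $\xi=\sum_j c_jz_j$ and $\zeta=\sum_j c_j'z_j'$ as convex combinations of the corners of lattice cubes of side $H^2$ containing them. Define

$$\varphi^\sharp(x)=\varphi(x',0)+\varphi(0,x''),\qquad I\varphi(x)=\cos\tau\sum_jc_j\varphi(z_j,0)+\sin\tau\sum_jc_j'\varphi(0,z_j').$$

Then $\varphi\le\varphi^\sharp\le I\varphi$. Put

$$\Delta\varphi=\varphi^\sharp-\varphi,\qquad E\varphi=I\varphi-\varphi^\sharp,\qquad\Gamma\varphi=\Delta\varphi+H\,E\varphi.$$

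These are non-negative and bounded, and $E\varphi\lesssim H^2$. The operator $\Gamma$ is linear and vanishes on linear functions. Moreover, $\varphi+\Gamma\varphi=(1-H)\varphi^\sharp+H\,I\varphi$ is a non-negative combination of values of $\varphi$.

We have $\Delta f_0\le\mu$. Also $Ef_0\lesssim H^4$, because the Euclidean norm is smooth near the unit sphere. Thus $\Gamma f_0\lesssim\mu$. The output $O(\varepsilon)$-approximates $f_0$, so

$$\Gamma\varphi_{\rm out}\lesssim\mu\quad\text{on }X.\tag{8}$$

Partition $X$ into $O(H^{-(n-1)})=O(m)$ cells of diameter at most $H$. Let $\Delta_*\varphi$ be the cellwise minimum of $\Delta\varphi$, and set

$$P_\varphi=I\varphi-\Delta_*\varphi,\qquad R_\varphi=P_\varphi-\varphi=E\varphi+(\Delta\varphi-\Delta_*\varphi).$$

The two spheres containing $\xi$ and $\zeta$ have dimension at most $p$, so $I$ uses $O(H^{-2p})$ lattice points. Hence all $P_\varphi$, and all linear functions, lie in one fixed space $\mathcal L$ of functions on $X$, of dimension $O(m)$. Since $0\le\Delta\varphi-\Delta_*\varphi\le\min\{O(H),\Delta\varphi\}$,

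$$0\le R_\varphi\lesssim H,\qquad R_\varphi^2\lesssim H\,\Gamma\varphi.\tag{9}$$

*Sampling.* Let $\theta=c\varepsilon/(L\mu)$ for a small constant $c$, so that $L\theta\le H$. Consider a pre-activation $a$ of a gate of depth $t$. Write $a=\ell+\mathbb E\psi$, where the random function $\psi$ equals $\varphi_v$ with probability $\pi_v$ and is zero otherwise. Then $\mathbb E\,\Gamma\psi=\Gamma a$.

For fixed $x\in X$, consider the two random variables $R_\psi(x)$ and $(t-1)\theta\,\Gamma\psi(x)$. Both lie in $[0,O(H)]$ and have second moment $O(H\,\Gamma a(x))$, by (9) and $L\theta\le H$.

Take $r$ independent samples $\psi_1,\dots,\psi_r$. By Bernstein's inequality and a union bound over $X$, there is an outcome in which both sample means, at every $x\in X$, differ from their expectations by

$$O\Big(\sqrt{H\Lambda\,\Gamma a(x)/r}+H\Lambda/r\Big).$$

For a suitable $r\asymp H\Lambda/(\theta^2\mu)\asymp L^2m\Lambda$, this is at most $\frac\theta2(\Gamma a(x)+\mu)$. Fix such an outcome for every pre-activation.

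Define functions on $X$ recursively. Let $\tilde0=0$, let $\tilde\varphi$ be the maximum of its two modified pre-activations, and let

$$\tilde a=\phi_a+\frac1r\sum_i\tilde\psi_i,\qquad\phi_a=\ell+\mathbb EP_\psi-\frac1r\sum_iP_{\psi_i}\in\mathcal L.$$

*Error propagation.* We claim that every gate $\varphi$ of depth $t$ satisfies

$$|\tilde\varphi-\varphi|\le t\theta(\Gamma\varphi+\mu)\quad\text{on }X.\tag{10}$$

For either pre-activation $a$ of $\varphi$,

$$\tilde a-a=\frac1r\sum_i(\tilde\psi_i-\psi_i)+\mathbb ER_\psi-\frac1r\sum_iR_{\psi_i}.$$

The induction hypothesis and the two sampling bounds give $|\tilde a-a|\le t\theta(\Gamma a+\mu)$.

Since $t\theta\le1$, the expression $a+t\theta\,\Gamma a$ is a non-negative combination of values of $a$. As $a\le\varphi$ everywhere, it is at most $\varphi+t\theta\,\Gamma\varphi$. This gives the upper half of (10).

For the lower half at $x$, choose the pre-activation with $a(x)=\varphi(x)$. Then $\Gamma a(x)\le\Gamma\varphi(x)$, and so $\tilde\varphi(x)\ge\tilde a(x)\ge\varphi(x)-t\theta(\Gamma\varphi(x)+\mu)$.

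By (8) and (10), the output error is $O(L\theta\mu)=O(c\varepsilon)$.

*Encoding.* Each $\phi_a$ is bounded by $O(1)$ on $X$. Replace it by the nearest point of a fixed $(c\varepsilon/L)$-net, in the supremum norm, of the corresponding ball of $\mathcal L$. This costs $O(m\Lambda)$ bits. Averages and maxima do not amplify errors, so the replacement adds at most $c\varepsilon$ to the output error.

The sampled indices cost $O(r\Lambda)$ bits per pre-activation. The total is $O(SL^2m\Lambda^2)$ bits, and the error is at most $\varepsilon/2$ when $c$ is small enough. ∎
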